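\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\pf}[1]{\par\vspace{3mm}\noindent PROOF OF #1\par\vspace{1mm}\noindent}
\newcommand{\done}{\hfill$\Box$\par}
\newcommand{\assume}[1]{\par\vspace{3mm}\noindent{\bf Assumption (#1)} }
\newcommand{\stp}[1]{\par\vspace{2mm}\noindent{\it #1} }
\newcommand{\rf}{\par\vspace{2mm}\noindent}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large{\bf Classification with MNAR class variables and no follow-up sample when the selection baseline is an unpredictable random function}
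\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two-group classification is studied when the covariate $X$ lies in a separable metric space and the label $Y$ is observed with probability $1/(1+\exp\{g(X)+\gamma Y\})$. Every value of $\gamma$ fits the observed data equally well, so existing methods use follow-up labels, an instrument, or parametric structure. We show that none of these is needed if the baseline $g$ is one draw from a known law $W$, made independently of $\gamma$ and of the distribution of $(X,Y)$. The only condition is that, for some $\alpha<1$, $g$ cannot be interpolated to within $2^{-m^\alpha}$ from its values at $m$ random covariates. A single classifier is then strongly consistent for every regression function, every $\gamma$, and $W$-almost every $g$. For bounded $\gamma$, the proportion of ones among the labels can be estimated uniformly over all label vectors. The law $W$ need not be Gaussian or stationary, and its paths may be discontinuous or analytic. For a fractional Brownian baseline of index $s\le 1/2$, bounded $s$-H\"older log-odds, and small ball probabilities of order $h^d$ with $d>2s$, an explicit rule attains the complete-data rate $n^{-s/(2s+d)}$ in probability.
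\end{abstract}

\section{Introduction}\label{intro}

Let $(X,Y)$ be a random pair in $\X\times\{0,1\}$, where $\X$ is a separable metric space, for instance a space of curves. Write $\mu$ for the law of $X$ and $\eta(x)=P\{Y=1|X=x\}$. A classifier $\mathcal T$ has error $L(\mathcal T)=P\{\mathcal T(X)\ne Y\}$, and the smallest error $L^*$ belongs to the Bayes classifier $\mathbf 1\{\eta>1/2\}$. When $\eta$ is replaced by an estimator $\widehat\eta$, the conditional error $L_n$ of the resulting rule, given the data, satisfies
\begin{equation}\label{plug}
L_n-L^*\le 2\int|\widehat\eta-\eta|\,d\mu ;
\end{equation}
see Devroye et al (1996; Theorem 2.2).

Suppose that the labels are missing not at random (MNAR). The data are iid copies $(X_i,\Delta_i,\Delta_iY_i)$, $i\le n$, of $(X,\Delta,\Delta Y)$, where $\Delta=1$ when $Y$ is observed. We use the selection probability of Scharfstein et al (1999) and Kim and Yu (2011),
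\begin{equation}\label{sel}
\pi_y(x):=P\{\Delta=1\,|\,X=x,Y=y\}=\frac{1}{1+\exp\{g(x)+\gamma y\}},
\end{equation}
and call $g$ the {\it baseline}. For binary labels this is also the model of Mojirsheibani (2025), whose factor $\varphi(y)$ equals $e^{\gamma y}$ once $\varphi(0)$ is absorbed into $g$. The value $\gamma=0$ means that the labels are missing at random. The data determine only $\mu$ and the functions
\begin{equation}\label{abc}
a=\eta\,\pi_1,\qquad b=(1-\eta)\,\pi_0,\qquad c=1-a-b=e^{g}(e^\gamma a+b).
\end{equation}
If $\gamma$ were known, then $\eta$ could be recovered as
\begin{equation}\label{rep}
\eta=F_\gamma(a,b):=a+(1-a-b)\,\frac{e^\gamma a}{e^\gamma a+b}.
\end{equation}
But any other value $\gamma'$ gives the same $a$ and $b$, with regression function $F_{\gamma'}(a,b)$ and baseline $\log\{c/(e^{\gamma'}a+b)\}$. This is an instance of the observation of Molenberghs et al (2008) that an MNAR model always has a missing-at-random counterpart with the same fit.

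Several remedies have been studied. Shao and Wang (2016) use a covariate that is excluded from $g$, Tchetgen Tchetgen and Wirth (2017) use one that is excluded from the outcome model, and Miao et al (2016) use parametric outcome distributions. Kim and Yu (2011) recover the responses of some non-respondents by follow-up. Mojirsheibani (2025) takes the last route for functional classification. His error bound tends to zero when the expected number of follow-up labels grows faster than the square root of the size of his validation set. In his simulations that number is below one on average, and he remarks that an empty follow-up sample sometimes suffices. This raises the question of whether, and when, nonparametric classification is possible with no follow-up at all.

By (\ref{rep}), it is not possible for every baseline. We ask instead for {\it almost every} baseline. That is, we let $g$ be a single unobserved draw from a law $W$, and we leave $\eta$ and $\gamma$ arbitrary. This is close to the prior independence of the data model and the missingness mechanism in Rubin (1976). It does not say that $g(X)$ and $\eta(X)$ are independent in the population; they may be two functions of the same real covariate.

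Some earlier work points in this direction. Priors on a selection model let the data revise beliefs about $\gamma$ to some extent (Scharfstein et al 2003), although in the model of Eggen et al (2023) the posterior of the sensitivity parameter does not contract to a point. Linero (2021) shows that, under ignorability, independent nonparametric priors can force the selection bias to be nearly zero a priori. Independence of mechanisms is a known principle of identification in causal inference (Janzing and Sch\"olkopf 2010). Schell and Oberhauser (2023) separate nonlinear mixtures of independent processes using their law, or one path under ergodicity assumptions. Datta and Stein (2025) estimate a confounded linear slope from one path of two random fields, under conditions on their relative smoothness. In our problem there is only one path, the mixture is nonlinear, the source $\eta$ is unrestricted, and the source $g$ need not be Gaussian, stationary or rough.

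The paper makes three contributions. (a) We prove that (\ref{sel}) is identified whenever the baseline is drawn independently of $(\eta,\gamma)$ and cannot be interpolated with nearly exponential accuracy. If $\gamma$ is confined to a finite set, it is enough that $g$ cannot be interpolated exactly. (b) Under these conditions, and with $W$ known, we construct a classifier without follow-up that is strongly consistent for every regression function and almost every baseline. It rests on an estimator of the proportion of ones that works uniformly over all label vectors. (c) For fractional Brownian baselines and regression functions of the same H\"older order, we give an explicit rule with the complete-data rate.

Section \ref{main} contains the general classifier and its properties. Section \ref{rates} treats rates, and Section \ref{ex} gives examples and a counterexample. The proofs are collected in Section \ref{proofs}.

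\section{Main results}\label{main}
\subsection{The proposed approach}

Throughout, a random function is jointly measurable in the sample point and in $x$, and $W$ is the law of a real random function on $\X$.

The map $F_\gamma$ in (\ref{rep}) is monotone in $\gamma$, so it will be enough to estimate the single number $EY$. We do this through a finite decision problem. Hold $X_1,\dots,X_n$ fixed and let $\Gamma\subset\R$ be compact. An adversary chooses labels $y\in\{0,1\}^n$ and a value $\gamma\in\Gamma$. Then $g$ is drawn from $W$, and the $\Delta_i$ are drawn independently from (\ref{sel}). Put
\begin{equation}\label{Rn}
R_n(\Gamma)=\inf_{\widehat p}\ \max_{y\in\{0,1\}^n,\ \gamma\in\Gamma}\ E\,\Big|\,\widehat p-\frac1n\sum_{i=1}^n y_i\Big|,
\end{equation}
where $\widehat p$ ranges over the $[0,1]$-valued functions of $(\Delta_i,\Delta_iy_i)_{i\le n}$, and the expectation is over $g$ and the $\Delta_i$. The number $R_n(\Gamma)$ depends only on $W$, $\Gamma$ and the observed covariates.

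Choose compact sets $\Gamma_1\subset\Gamma_2\subset\cdots$, for example $\Gamma_l=[-l,l]$. Put $n_0=0$, and let $n_l$ be the first $n>n_{l-1}$ with $R_n(\Gamma_l)<2^{-l}$. In a fixed enumeration of the rational-valued rules for sample size $n_l$, take the first whose maximum risk in (\ref{Rn}), with $\Gamma=\Gamma_l$, is below $2^{-l}$. Let $\widehat p_{(l)}$ be its value on the first $n_l$ observations, with $\widehat p_{(0)}=1/2$. Define $\widehat p_n=\widehat p_{(l)}$ for the largest $l$ with $n_l\le n$.

Next, let $\mathcal P_n$ be the partition generated by the first $\lfloor\frac12\log_2n\rfloor$ sets of a countable base of $\X$. Among the observations in the cell of $x$, let $\widehat a_n(x)$ and $\widehat b_n(x)$ be the proportions with observed label 1 and observed label 0. Here and in (\ref{rep}) we take $0/0=0$. Let $\widehat\gamma_n$ bring
\begin{equation}\label{cal}
\Big|\frac1n\sum_{i=1}^nF_{\gamma'}\big(\widehat a_n(X_i),\widehat b_n(X_i)\big)-\widehat p_n\Big|
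\end{equation}
within $1/n$ of its infimum over $\gamma'\in\R$. The classifier is
\begin{equation}\label{rule}
\widehat{\mathcal T}_n(x)=\left\{\begin{array}{ll}1&\mbox{if }\ F_{\widehat\gamma_n}\big(\widehat a_n(x),\widehat b_n(x)\big)>\frac12\\[2pt] 0&\mbox{otherwise.}\end{array}\right.
\end{equation}
It uses $W$, but no follow-up label and no knowledge of $\mu$, $\eta$ or the realized $g$.

\subsection{When can the follow-up sample be dropped? Theoretical results.}

Let $\xi_0,\xi_1,\dots$ be iid with law $\mu$ and independent of $g\sim W$. For $m\ge0$ and $\eps\ge0$ define
\[
Q_m(\eps)=E\,\sup_{v\in\R}P\Big\{|g(\xi_0)-v|\le\eps\ \Big|\ \xi_0,\dots,\xi_m,\ g(\xi_1),\dots,g(\xi_m)\Big\}.
\]
This is the best chance of guessing a new value of $g$ to within $\eps$ after seeing $m$ values without noise. By Jensen's inequality it can only increase when more information is conditioned on.

\assume{A0} {\it [No exact interpolation.]} $Q_m(0)=0$ for every $m$.

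\assume{A1} {\it [No nearly exponential interpolation.]} $Q_m(2^{-m^\alpha})\to0$ for some $\alpha\in(0,1)$.

\vspace{3mm}\noindent
Since $Q_m$ increases with $m$, (A1) implies (A0). Neither assumption involves $\eta$. Section \ref{ex} verifies (A1) for Mat\'ern fields of every order, for analytic fields, and for their sums with arbitrary independent functions, under mild conditions on $\mu$. Call a set $\Gamma\subset\R$ {\it admissible} if
\begin{center}
(A1) holds and $\Gamma$ is compact,\quad or\quad (A0) holds and $\Gamma$ is finite.
\end{center}
The first result is the basis of the next two. It says that the observed law has at most one explanation in which the baseline is drawn independently from $W$.

\begin{thm}\label{T1}
Let $\Gamma$ be admissible. Let $(\eta,\gamma,g)$ and $(\eta',\gamma',g')$ be random triples on one probability space, with $\gamma,\gamma'\in\Gamma$. Suppose that $g$ has law $W$ and is independent of $(\eta,\gamma)$, and that $g'$ has law $W$ and is independent of $(\eta',\gamma')$. Suppose also that, almost surely, the two triples give the same functions (\ref{abc}) $\mu$-almost everywhere. Then, almost surely, $\eta=\eta'$ $\mu$-almost everywhere, and $\gamma=\gamma'$ unless $\mu\{0<\eta<1\}=0$.
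\end{thm}

The law of $(\eta,\gamma)$ in Theorem \ref{T1} is arbitrary. By duality, the theorem therefore has a worst-case form in which the labels need not be random.

\begin{thm}\label{T2}
If $\Gamma$ is admissible and $X_1,X_2,\dots$ are iid with law $\mu$, then $R_n(\Gamma)\to0$ almost surely.
\end{thm}

Thus the number of ones among the missing labels can be estimated with error $o(n)$, even if the labels are chosen by an adversary who knows the covariates, the estimator and $W$. For classification we obtain the following.

\begin{thm}\label{T3}
Suppose that the sets $\Gamma_l$ are admissible. For every measurable $\eta:\X\to[0,1]$, every $\gamma\in\bigcup_l\Gamma_l$, and $W$-almost every $g$, the classifier (\ref{rule}) satisfies
\[
L_n\to L^*\qquad\mbox{and}\qquad\widehat p_n\to EY\qquad\mbox{almost surely.}
\]
If $L^*>0$, then also $\widehat\gamma_n\to\gamma$ almost surely. In particular, one rule serves all $\gamma\in\R$ under (A1), and one rule serves any prescribed countable set of values under (A0).
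\end{thm}

The exceptional set of baselines depends on $(\mu,\eta,\gamma)$, and by (\ref{rep}) it cannot be removed. The conclusion carries over to every law that is absolutely continuous with respect to $W$. For Gaussian $W$ it therefore holds for $g=g_0+G$, where $G\sim W$ and $g_0$ is any element of the Cameron--Martin space. The rule need not know $g_0$, which may depend on $\eta$ in any way.

\begin{cor}\label{C1}
Assume (A1). Give $(\eta,\gamma)$ any prior under which $L^*>0$ almost surely, and give $g$ the independent prior $W$. For prior-almost every parameter, the posterior of $\gamma$ converges weakly to the point mass at the true value, almost surely.
\end{cor}

Corollary \ref{C1} is also a caution for Bayesian sensitivity analysis. An independent nonparametric prior on $g$ that satisfies (A1) is an identifying assumption, however diffuse the priors on $\eta$ and $\gamma$ may be.

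These results have limits. The rule (\ref{rule}) requires a convex program with up to $3^n$ unknowns, so it establishes what is possible and is not meant for computation. Theorems \ref{T2} and \ref{T3} give no rate. We also do not know whether (A0) alone suffices when $\Gamma$ is an interval.

\section{Rates of convergence without follow-up}\label{rates}
\subsection{An explicit rule}

In this section $\X$ is a separable Hilbert space, such as $L^2[0,1]$, and $0<s\le1/2$. We use the polynomial case of the small ball condition of Ferraty et al (2010) and Mojirsheibani (2025).

\assume{B1} $\mu$ has compact support $\mathcal S$, and for some $d>2s$ and $c_0,C_0>0$ one has $c_0h^d\le\mu(B(x,h))\le C_0h^d$ for all $x\in\mathcal S$ and $0<h\le1$.

\vspace{3mm}\noindent
Put $h=n^{-1/(2s+d)}$, and let $x_1,\dots,x_N$ be a maximal $h$-separated subset of $\mathcal S$. By (B1), there are a constant $c_1>0$ and points $\widetilde x_i\in\mathcal S$ with $c_1h\le\|x_i-\widetilde x_i\|\le h/4$. The $2N$ balls of radius $4^{-1/s}c_1h$ around these points are disjoint.

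Split the sample into halves $l=1,2$. For each half and each ball, compute the proportions $(\widehat a,\widehat b)$ of observed ones and observed zeros. For a trial value $\gamma'$, these imply the log-odds and baseline
\begin{equation}\label{implied}
\Big(\log\frac{F_{\gamma'}(\widehat a,\widehat b)}{1-F_{\gamma'}(\widehat a,\widehat b)}\,,\ \ \log\frac{1-\widehat a-\widehat b}{e^{\gamma'}\widehat a+\widehat b}\Big),
\end{equation}
taken as zero when undefined. Let $D_i^{(l)}(\gamma')\in\R^2$ be $h^{-s}$ times the difference of (\ref{implied}) between the balls at $x_i$ and $\widetilde x_i$. Define the signed measure
\[
T(\gamma')=\frac1N\sum_{i=1}^ND^{(1)}_{i,1}(\gamma')\,D^{(2)}_{i,2}(\gamma')\,\delta_{x_i}.
\]
It measures the local covariation of the two implied functions. Put $\|\nu\|=\sum_j2^{-j}|\int\psi_j\,d\nu|$, where $(\psi_j)$ is dense in the unit ball of $C(\mathcal S)$. Given a constant $K\ge1$, let $\widetilde\gamma_n$ minimize $\|T(\gamma')\|$ over $[-K,K]$. Classify $x$ as 1 if $F_{\widetilde\gamma_n}(\widehat a,\widehat b)>1/2$, using the first-half proportions at the $x_i$ nearest to $x$. Local averaging followed by differencing is also the device of Datta and Stein (2025).

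\subsection{Special case: fractional Brownian baselines}

Let $G$ be the centered Gaussian field with $G(0)=0$ and $E(G(x)-G(x'))^2=\|x-x'\|^{2s}$, and write $r=\log\{\eta/(1-\eta)\}$.

\assume{B2} $g=g_0+\varsigma G$, where $1/K\le\varsigma\le K$. Moreover $|\gamma|\le K$, and on $\mathcal S$ the nonrandom functions $r$ and $g_0$ satisfy
\[
|r|\le K,\quad |g_0|\le K,\quad |r(x)-r(x')|\le K\|x-x'\|^s,\quad |g_0(x)-g_0(x')|\le K\|x-x'\|^{2s}.
\]

\begin{thm}\label{T4}
Under (B1), the rule of this section satisfies
\[
\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup\ P\Big\{|\widetilde\gamma_n-\gamma|+L_n-L^*>C\,n^{-s/(2s+d)}\Big\}=0.
\]
The supremum is over all $(r,\gamma,g_0,\varsigma)$ allowed by (B2), and the probability is over $G$ and the data.
\end{thm}

The rule uses neither $g_0$ nor $\varsigma$, and $\eta$ is allowed to be as rough as $g$. On a cube in $\R^d$, the rate in Theorem \ref{T4} is the minimax rate for $s$-H\"older regression functions when no label is missing (Yang 1999).

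\section{Examples}\label{ex}

\begin{prop}\label{P1}
(a) If $\mu$ has no atoms and $W$ is Gaussian with nonsingular covariance matrices at distinct points, then (A0) holds.

\noindent(b) Let $\X$ be a Hilbert space with $P\{\|\xi_0-\xi_1\|\le h\}=O(\log^{-3}(1/h))$ as $h\to0$. Let $W$ be Gaussian with covariance $\int_0^\infty e^{-v\|x-x'\|^2}\nu(dv)$, where $\nu$ is finite and $\nu[v,\infty)\ge v^{-\kappa}$ for some $\kappa$ and all large $v$. Then (A1) holds.

\noindent(c) Let $\X$ be a Hilbert space, and suppose that two orthonormal coordinates of $X$ have a joint density. If $W$ is Gaussian with covariance $e^{-\|x-x'\|^2/2}$, then (A1) holds.

\noindent(d) Assumption (A1) is preserved by adding to $g$ any independent random function, and by mixing laws that satisfy it with a common $\alpha$.
\end{prop}

Part (b) includes all Mat\'ern covariances. Its condition on $\mu$ holds whenever some continuous linear functional of $X$ has a bounded density, and so for every nonconstant Gaussian functional covariate. In part (c) the paths on $\R^d$, $d\ge2$, are analytic. Roughness is therefore not the source of identification. The next result shows that infinitely many random parameters are not enough by themselves.

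\begin{prop}\label{P2}
Let $\X=\mathbb N$, let $\mu$ charge every point, and fix $\gamma_1\ne0$. There is a law $W$, whose finite-dimensional distributions have positive densities, such that no classifier is consistent for every $\eta$, both $\gamma\in\{0,\gamma_1\}$, and $W$-almost every $g$.
\end{prop}

\section{Proofs of the main results}\label{proofs}

Random functions are regarded as random elements of the Polish space $L^0(\mu)$, so regular conditional laws exist. On $\R^2$ we use the maximum norm. Product-measurable sets can be approximated by finite unions of rectangles. Hence, for each random function $v$ and each $\eps>0$, there are a finite Borel partition of $\X$ and a random function $\bar v$, constant on its cells, such that
\begin{equation}\label{approx}
E\int1\wedge|v-\bar v|\,d\mu<\eps .
\end{equation}

At a point where $0<\eta<1$, write
\[
r=\log\frac{\eta}{1-\eta},\quad t=g,\quad \rho=e^r,\quad u=e^t,\quad\theta=e^\gamma,\quad Z=(z,w)=\Big(\log\frac ab,\ \log\frac{c}{a+b}\Big).
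\]
Let $\Phi_\gamma$ be the map $(r,t)\mapsto Z$. Primes refer to the explanation of the same $Z$ by $\gamma'$, so that $(r',t')=\Psi(r,t)$ with $\Psi=\Phi_{\gamma'}^{-1}\circ\Phi_\gamma$. Let $M$ be the Jacobian matrix of $\Psi$.

The plan for Theorem \ref{T1} is to predict $Z$ at a new point from its values at many other points. The two explanations give nearly the same predictive law, which is then nearly a product law in two coordinate systems. This determines the ratio of the predictive spreads of $r$ and $t$. That ratio turns out not to factor in the way that independence requires.

\begin{lem}\label{L1}
(i) $\Phi_\gamma$ is a smooth bijection of $\R^2$ with Jacobian determinant 1. Both it and its inverse are Lipschitz, jointly in the argument and in $\gamma$.

\noindent(ii) $M_{11}$ and $M_{22}$ are positive, and $M_{21}/(\gamma-\gamma')$ extends continuously to a positive function. There is a positive function $J=J(\rho,u;\theta,\theta')$ with
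\[
M_{12}M_{22}=-J\,M_{11}M_{21}.
\]
In particular, no entry of $M$ vanishes when $\gamma\ne\gamma'$. The quantities $\rho'$, $u'$ and $J$ are rational functions over $\Q$ of $(\rho,u,\theta,\theta')$, with denominators that do not vanish at positive arguments.

\noindent(iii) The limits $\lim_{u\to0}J/u$ and $\lim_{u\to\infty}uJ$ are finite and positive. Their ratio is
\[
\Lambda(\rho;\theta,\theta')=\frac{\theta'(1+\rho)(1+\theta\rho)}{(1+\theta'\rho/\theta)(1+\theta'\rho)},
\]
which is not constant in $\rho$ when $\theta\ne\theta'$.
\end{lem}

\pf{LEMMA \ref{L1}}
Put $f_\gamma(v)=\log\{(1+e^{v+\gamma})/(1+e^v)\}$. By (\ref{abc}),
\[
z=r-f_\gamma(t),\qquad w=t+f_\gamma(z).
\]
So $\Phi_\gamma$ is a composition of two shears. Both partial derivatives of $(\gamma,v)\mapsto f_\gamma(v)$ are bounded by 1, and (i) follows.

We have $t'=t+f_\gamma(z)-f_{\gamma'}(z)$ and $r'=z+f_{\gamma'}(t')$. Write $\expit(v)=1/(1+e^{-v})$, and put
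\[
q=\pi_0-\pi_1,\qquad q'=\pi_0'-\pi_1',\qquad\delta=\expit(z+\gamma)-\expit(z+\gamma').
\]
These numbers lie in $(-1,1)$, and $q$ is the derivative of $f_\gamma$ at $t$. Differentiation gives
\[
M=\begin{pmatrix}1+q'\delta&\ q'-q-qq'\delta\\ \delta&1-q\delta\end{pmatrix}.
\]
Now $q=b/(1-\eta)-a/\eta$, the same holds for $q'$ with $\eta'$, and $\eta-\eta'=c\,\delta$ by (\ref{rep}). Hence $M_{12}=-\delta\beta$, where
\[
\beta=\frac{ca}{\eta\eta'}+\frac{cb}{(1-\eta)(1-\eta')}+qq' .
\]
If $qq'\ge0$, then $\beta>0$. If $q>0>q'$, then $c\ge\eta(1-\pi_1)$ gives $ca/(\eta\eta')\ge(1-\pi_1)\pi_1'>|qq'|$, so again $\beta>0$. The remaining case is symmetric. This proves (ii) with $J=\beta(1-q\delta)/(1+q'\delta)$; rationality can be read from the formulas.

For (iii), note that $|t'-t|\le|\gamma-\gamma'|$. As $u\to0$, we therefore have $q,q'=O(u)$. Also $a\to\eta$, $b\to1-\eta$, $\eta'\to\eta$ and $c/u\to\theta\eta+1-\eta$. Hence $J/u\to(1+\rho)(1+\theta\rho)/\rho$.

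As $u\to\infty$, we have $q,q'=O(1/u)$, $ua\to\eta/\theta$, $ub\to1-\eta$, $c\to1$ and $\rho'\to\theta'\rho/\theta$. Hence $uJ\to(1+\theta'\rho/\theta)(1+\theta'\rho)/(\theta'\rho)$. Finally, $\Lambda$ tends to $\theta'$ as $\rho\to0$ and to $\theta^2/\theta'$ as $\rho\to\infty$.
\done

\vspace{3mm}
For a real random variable $V$, let $\spr(V)$ be the smallest median of $|V-\widetilde V|$, where $\widetilde V$ is an independent copy. We shall use the Darmois--Skitovich theorem (Kagan et al 1973; Theorem 3.1.1): if two linear forms in independent variables are independent and all their coefficients are nonzero, then the variables are normal, possibly degenerate.

\begin{lem}\label{L2}
Fix $\gamma\ne\gamma'$ and $v_0\in\R^2$. For each $N$, let $V_N$ and $V_N'$ be random vectors in $\R^2$ on a common probability space, each with independent coordinates. Suppose that $V_N\to v_0$ in probability and that, for some constant $C$ and some positive $\eps_N\to0$,
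\[
P\{|V_N'-\Psi(V_N)|>C\eps_N\}\to0,\qquad\sup_vP\{|V_{N,2}-v|\le\sqrt{\eps_N}\}\to0 .
\]
Then $\spr(V_{N,1})^2/\spr(V_{N,2})^2$ converges to the value of $J$ at $v_0$.
\end{lem}

\pf{LEMMA \ref{L2}}
Subtract from $(V_N,V'_N)$ an independent copy, and call the result $(D_N,D_N')$. Each of these two vectors has independent symmetric coordinates. With probability tending to one, $|D_N|>\sqrt{\eps_N}$. Since $\Psi$ is continuously differentiable,
\begin{equation}\label{lin}
|D_N'-MD_N|/|D_N|\to0\quad\mbox{in probability,}
\end{equation}
where $M$ is evaluated at $v_0$.

We first show that $D_N$ has a single scale. No entry of $M$ vanishes. So there is a constant $\kappa\in(0,1)$ such that, with probability tending to one, $|D_N'|\le|D_N|/\kappa$ and
\[
\min_i|D_{N,i}|\ge\kappa|D_N|\qquad\mbox{or}\qquad\min_i|D'_{N,i}|\ge\kappa|D_N| .
\]
Put $p_N(y)=P\{|D_N|>y\}$. Independence of the coordinates gives, uniformly in $y>0$,
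\[
p_N(y)\le p_N(\kappa y)^2+p_N(\kappa^2y)^2+o(1)\le2\,p_N(\kappa^2y)^2+o(1).
\]
Let $y_N=\inf\{y\ge0:p_N(y)\le1/4\}$, which is positive for large $N$. Then $p_N(y_N)\le1/4$ and $P\{|D_N|\ge y_N\}\ge1/4$. By induction, $\limsup_Np_N(\kappa^{-2i}y_N)\le2^{-2^i-1}$ for each $i\ge0$. Thus $D_N/y_N$ is tight.

Let $D$ be any subsequential limit in law. It is not almost surely zero, and it has independent symmetric coordinates. By (\ref{lin}), $MD$ also has independent coordinates. The Darmois--Skitovich theorem shows that $D$ is centered normal. The coordinates of $MD$ are uncorrelated, so
\[
M_{11}M_{21}\,{\rm Var}(D_1)+M_{12}M_{22}\,{\rm Var}(D_2)=0 .
\]
Both variances are therefore positive, and their ratio is $J$. Along the subsequence, the medians of $|D_{N,i}|/y_N$ converge to those of $|D_i|$. Since the limiting ratio does not depend on the subsequence, the lemma follows.
\done

\vspace{3mm}
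The next lemma is related to the merging of predictions in Blackwell and Dubins (1962). Exact conditioning cannot be used here, because the digits of $\gamma'$ could encode the whole of $g$. We round all quantities and select a good scale by telescoping conditional entropies, a device familiar from, for example, Tao (2016).

\begin{lem}\label{L3}
In the setting of Theorem \ref{T1}, suppose that $0<\eta<1$ almost everywhere, almost surely. Let $\Xi=(U,\xi_0,\xi_1,\dots)$ have independent entries and be independent of both triples, with $U$ uniform on $[0,1]$ and $\xi_i\sim\mu$. There are measurable functions $A_N=A_N(\Xi,\gamma,r)$ and $B_N=B_N(\Xi,t)$ such that, along a nonrandom subsequence,
\[
A_N/B_N\to J\big(\rho(\xi_0),u(\xi_0);\theta,\theta'\big)\qquad\mbox{almost surely on }\{\gamma\ne\gamma'\}.
\]
\end{lem}

\pf{LEMMA \ref{L3}}
{\it (i) Rounding.} Write $r_i=r(\xi_i)$, and similarly $t_i,r_i',t_i',Z_i$. Put $[v]_k=\lfloor2^k(v+U)\rfloor$, coordinatewise for vectors. Define
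\[
\F_{m,k}=\sigma\big(\Xi,\ [\gamma]_k,\ [r_i]_k,\ [t_i]_k:\ 1\le i\le m\big),
\]
and define $\F'_{m,k}$ in the same way from the primed triple. These $\sigma$-fields increase in $m$ and in $k$.

Let $N$ be large and put $\lambda=\lceil2\log_2N\rceil$. Under (A1), put $j=2\lceil N^\alpha\rceil$. In the other admissible case, choose an integer $j\ge N$ with $Q_N(2^{-j/2})\le1/N$. This is possible because $Q_N(\eps)\downarrow Q_N(0)=0$ as $\eps\downarrow0$. Let $H$ denote Shannon entropy. In both cases,
\begin{equation}\label{two}
Q_N(2^{-j/2})\to0\qquad\mbox{and}\qquad\max_{k\le j+j\lambda^2}\big\{H([\gamma]_k|\Xi)+H([\gamma']_k|\Xi)\big\}=o(N).
\end{equation}
Indeed, the maximum is $O(N^\alpha\log^2N)$ in the first case and bounded in the second.

Suppose that a real variable $v$ is independent of $U$, that $\widehat v$ is measurable for a $\sigma$-field $\mathcal A\supset\sigma(U)$, and that $|v-\widehat v|\le C2^{-k-\lambda}$. For large $N$, the difference $[v]_k-[\widehat v]_k$ lies in $\{-1,0,1\}$. It is nonzero with probability at most $2C2^{-\lambda}$, since $2^k(v+U)$ is uniform modulo one. Hence
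\begin{equation}\label{round}
H([v]_k\,|\,\mathcal A)=O(N^{-2}\log N).
\end{equation}

\stp{(ii) The two predictive laws agree.}
Let $Z^*_i$ be $[Z_i]_j$ with each coordinate clipped to $[-4^j,4^j]$. Its entropy is $O(j)$. Let $m\le N$ and $k\ge j$, and put $S_k=[\gamma']_{k+\lambda}$.

By Lemma \ref{L1}(i), the pair $(r_i',t_i')$ is a Lipschitz function of $(r_i,t_i,\gamma,\gamma')$. So (\ref{round}) shows that the $2m+1$ rounded variables generating $\F'_{m,k}$ have joint entropy $o(1)$ given $\F_{m,k+\lambda}$ and $S_k$. In the same way, $H(Z^*_{m+1}|\F_{m+1,k+\lambda})=o(1)$. Writing $I$ for mutual information, we obtain, uniformly in $m$ and $k$,
\begin{align*}
I(Z^*_{m+1};\F'_{m,k}\,|\,\F_{m,k})
&\le I(Z^*_{m+1};\F_{m,k+\lambda}\,|\,\F_{m,k})+I(Z^*_{m+1};S_k\,|\,\F_{m,k+\lambda})+o(1)\\
&\le\big[H(Z^*_{m+1}|\F_{m,k})-H(Z^*_{m+1}|\F_{m,k+\lambda})\big]\\
&\qquad+\big[H(S_k|\F_{m,k+\lambda})-H(S_k|\F_{m+1,k+\lambda})\big]+o(1).
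\end{align*}
Average over $N/2\le m<N$ and over $k=j+i\lambda$, $0\le i<j\lambda$. The first bracket telescopes in $k$, and its average is $O(1/\lambda)$. The second telescopes in $m$, and its average is $o(1)$ by (\ref{two}). The same bound holds with the two triples exchanged. Hence there are nonrandom $m=m_N$ and $k=k_N$ in these ranges for which both conditional informations tend to zero.

Write $\F=\F_{m,k}$ and $\F'=\F'_{m,k}$. By exchangeability we may replace $\xi_{m+1}$ by $\xi_0$. Pinsker's inequality compares the conditional laws given $\F$ and given $\F'$ with the law given $\F\vee\F'$, and yields
\begin{equation}\label{tv}
E\,\big\|\mathcal L(Z_0^*|\F)-\mathcal L(Z_0^*|\F')\big\|_{\rm TV}\to0 .
\end{equation}

\stp{(iii) The form of the predictive laws.}
Given $\Xi$, the elements $(\gamma,r)$ and $t$ are independent, and $\F$ adds a function of each. So $r_0$ and $t_0$ are independent given $\F$. Moreover $\mathcal L(r_0|\F)$ depends only on $(\Xi,\gamma,r)$, and $\mathcal L(t_0|\F)$ depends only on $(\Xi,t)$. Let $A_N$ and $B_N$ be the values of $\spr^2$ at these two laws. Likewise, $r_0'$ and $t_0'$ are independent given $\F'$.

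Since $\F\subset\sigma(\Xi,\gamma,r,t_1,\dots,t_N)$, independence and (\ref{two}) give
\begin{equation}\label{anti}
E\sup_vP\{|t_0-v|\le2^{-j/2}\,|\,\F\}\le Q_N(2^{-j/2})\to0 .
\end{equation}
Next apply (\ref{approx}) to $(r,t)$. The first $\xi_i$, $i\ge1$, that falls in the cell of $\xi_0$ has law $\mu$, and its index is at most $m$ with probability tending to one. Its rounded value provides an $\F$-measurable $\widehat v$ with $E[1\wedge|\widehat v-(r_0,t_0)|]\le2\eps+o(1)$. As $\eps$ is arbitrary,
\begin{equation}\label{conc}
E\int1\wedge|v-(r_0,t_0)|\ \mathcal L\big((r_0,t_0)|\F\big)(dv)\to0 .
\end{equation}

\stp{(iv) Conclusion.}
Pass to a subsequence along which the variables under the expectations in (\ref{tv})--(\ref{conc}) tend to zero almost surely. Fix such a realization with $\gamma\ne\gamma'$. Draw $(\gamma_N,V_N)$ from $\mathcal L((\gamma,r_0,t_0)|\F)$ and $(\gamma'_N,V'_N)$ from $\mathcal L((\gamma',r'_0,t'_0)|\F')$. By (\ref{tv}), the draws can be coupled so that they give the same value of $Z_0^*$ with probability tending to one.

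By (\ref{conc}), $V_N\to(r_0,t_0)$ in probability, so the clipping has no effect with probability tending to one. We then have $|\Phi_{\gamma_N}(V_N)-\Phi_{\gamma_N'}(V_N')|\le2^{-j}$. Also $|\gamma_N-\gamma|$ and $|\gamma_N'-\gamma'|$ are at most $2^{-k}\le2^{-j}$. Lemma \ref{L1}(i) now gives $|V_N'-\Psi(V_N)|\le C2^{-j}$ with probability tending to one. Together with (\ref{anti}), this verifies the conditions of Lemma \ref{L2} with $\eps_N=2^{-j}$.
\done

\pf{THEOREM \ref{T1}}
{\it (i) Reduction.} Up to null sets, the set $D=\{ab>0\}$ equals both $\{0<\eta<1\}$ and $\{0<\eta'<1\}$. Outside $D$ we have $\eta=\eta'=\mathbf 1\{a>0\}$. Since $D$ is a function of $\eta$ and also of $\eta'$, conditioning on $\mathbf 1_D\in L^0(\mu)$ preserves all the hypotheses. We may therefore take $D$ nonrandom with $\mu(D)>0$. By (\ref{rep}), it remains to show that $\gamma=\gamma'$ almost surely.

Let $Q^D_m$ be defined as $Q_m$ with $\mu(\cdot|D)$ in place of $\mu$. Put $m'=\lceil2m/\mu(D)\rceil$. Using only the first $m$ of $m'$ points that fall in $D$ gives
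\[
\mu(D)\ P\{{\rm Binomial}(m',\mu(D))\ge m\}\ Q_m^D(\eps)\le Q_{m'}(\eps).
\]
So (A0) passes to $\mu(\cdot|D)$, and so does (A1) with any exponent in $(\alpha,1)$. We replace $\mu$ by $\mu(\cdot|D)$, after which Lemma \ref{L3} applies.

\stp{(ii) Four copies.}
Suppose that $P\{\gamma\ne\gamma'\}>0$. From now on subscripts denote copies. Take two copies $(\gamma_1,r_1)$, $(\gamma_2,r_2)$ of $(\gamma,r)$ and two copies $t_1,t_2$ of $t$, all independent. For $i,l\in\{1,2\}$, draw $(\gamma'_{il},r'_{il},t'_{il})$ from the conditional law of the primed triple given $(\gamma,r,t)=(\gamma_i,r_i,t_l)$. Make the four draws conditionally independent. Two applications of the Cauchy--Schwarz inequality show that
\[
\mathcal E=\{\gamma'_{il}\ne\gamma_i\mbox{ for all }i,l\}
\]
has probability at least $P\{\gamma\ne\gamma'\}^4>0$.

Put $J_{il}(x)=J(\rho_i(x),u_l(x);\theta_i,\theta'_{il})$. Apply Lemma \ref{L3} to the four copies with one common $\Xi$. The numerator $A_N$ depends only on $i$, and the denominator $B_N$ only on $l$. Therefore, almost surely on $\mathcal E$,
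\begin{equation}\label{rect}
J_{11}(x)/J_{21}(x)=J_{12}(x)/J_{22}(x)\qquad\mbox{for $\mu$-almost every }x .
\end{equation}

\stp{(iii) The identity (\ref{rect}) is impossible.}
Let $\Theta$ denote the list of the six numbers $\theta_i$, $\theta'_{il}$. Work on $\mathcal E$, at a point $x$ where (\ref{rect}) holds, and omit the argument $x$. Consider the rational function
\[
v\mapsto J(\rho_1,v;\theta_1,\theta'_{11})\big/J(\rho_2,v;\theta_2,\theta'_{21}).
\]
If it is not constant, then (\ref{rect}) shows that
\begin{equation}\label{caseA}
u_1\ \mbox{ is algebraic over }\ \Q(\rho_1,\rho_2,u_2,\Theta).
\end{equation}
If it is constant, then Lemma \ref{L1}(iii) gives $\Lambda(\rho_1;\theta_1,\theta'_{11})=\Lambda(\rho_2;\theta_2,\theta'_{21})$, so $\rho_1$ is algebraic over $\Q(\rho_2,\Theta)$. Since $M_{12}\ne0$, the odds $\rho'$ are a nonconstant rational function of $u$ for fixed $\rho$. Hence $u_1$ is algebraic over $\Q(\rho_1,\rho'_{11},\Theta)$. As $u'_{11}\in\Q(\rho_1,u_1,\Theta)$, in this case
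\begin{equation}\label{caseB}
u'_{11}\ \mbox{ is algebraic over }\ \Q(\rho'_{11},\rho_2,\Theta).
\end{equation}

Now draw 13 new independent points from $\mu$. Let $\mathbb K$ be the field generated by the values of $\rho_1,\rho_2,u_2$ at these points. The function $t_1$ is independent of $(r_1,r_2,t_2)$. By (A0), each successive value of $u_1$ has an atomless law given the points, these three functions, and the earlier values. Only countably many numbers are algebraic over a countable field. So the 13 values of $u_1$ are almost surely algebraically independent over $\mathbb K$.

The field $\mathbb K(\Theta)$ has transcendence degree at most 6 over $\mathbb K$, however $\Theta$ depends on the functions. Therefore (\ref{caseA}) holds at no more than 6 of the points. The function $t'_{11}$ also has law $W$, and it is independent of $(r'_{11},r_2)$. The same argument shows that (\ref{caseB}) holds at no more than 6 of the points. But almost surely on $\mathcal E$, one of the two holds at each of the 13 points. This contradicts $P(\mathcal E)>0$.
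\done

\pf{THEOREM \ref{T2}}
{\it (i) The population problem.} The set $\mathcal H=\{\eta\in L^2(\mu):0\le\eta\le1\}$ is compact and metrizable in the weak topology, and its weak and strong Borel sets coincide. For continuous $f:\mathcal H^2\to[0,1]$, put
\[
\mathcal R(f;\eta,\gamma)=E_W\Big|f(a,b)-\int\eta\,d\mu\Big|.
\]
For fixed $g$, the map $(\eta,\gamma)\mapsto(a,b)$ is weakly continuous. So $\mathcal R$ is continuous on $\mathcal H\times\Gamma$ by dominated convergence. It is also convex and continuous in $f$. The minimax theorem of Sion (1958) allows infimum and maximum to be exchanged for a separately continuous convex--concave function on a product of convex sets, one of which is compact. Hence
\[
\inf_f\,\max_{\eta,\gamma}\,\mathcal R(f;\eta,\gamma)=\max_\Pi\,\inf_f\int\mathcal R(f;\eta,\gamma)\,d\Pi ,
\]
where $\Pi$ ranges over the probability measures on $\mathcal H\times\Gamma$.

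Fix $\Pi$, and draw $(\eta,\gamma,g)$ from $\Pi\times W$. Draw a second triple from the conditional law given $(a,b)$, conditionally independently of the first. Theorem \ref{T1} gives $\int\eta\,d\mu=\int\eta'd\mu$ almost surely. So $\int\eta\,d\mu$ is almost surely a Borel function of $(a,b)$. Continuous functions are dense in $L^1$, and therefore the right side above is zero.

By the Stone--Weierstrass theorem, polynomials in the integrals of $a$ and $b$ over Borel sets are dense in $C(\mathcal H^2)$. Given $\eps>0$, there are consequently Borel sets $S_1,\dots,S_k$ and a Lipschitz function $f:[0,1]^{2k}\to[0,1]$ such that
\begin{equation}\label{pop}
\max_{\eta,\gamma}E_W\Big|f(O)-\int\eta\,d\mu\Big|\le\eps,\qquad O=\Big(\int_{S_j}a\,d\mu,\ \int_{S_j}b\,d\mu\Big)_{j\le k}.
\end{equation}

\stp{(ii) Arbitrary labels.}
Let $\widehat O$ have the coordinates $n^{-1}\sum_i\mathbf 1_{S_j}(X_i)\Delta_iy_i$ and $n^{-1}\sum_i\mathbf 1_{S_j}(X_i)\Delta_i(1-y_i)$. We bound the risk of $\widehat p=f(\widehat O)$.

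Given $\eps'>0$, choose by (\ref{approx}) a finite partition $\mathcal P$ and a function $\bar g$, constant on its cells, such that $e(x)=E_W[1\wedge|g(x)-\bar g(x)|]$ has $\int e\,d\mu<\eps'$. Refine $\mathcal P$ so that each $S_j$ is a union of cells. Let $\mu_n$ be the empirical law of the covariates, and put $d_n=\sum_{S\in\mathcal P}|\mu_n(S)-\mu(S)|$.

For a label vector $y$, let $\eta_y$ equal, on each cell, the proportion of ones among the labels in that cell. Then $|n^{-1}\sum y_i-\int\eta_y\,d\mu|\le d_n$. Compute $O$ from $(\eta_y,\gamma,g)$. To pass from $\widehat O$ to $O$, we replace each $\Delta_i$ by its conditional mean, then $g$ by $\bar g$, then $\mu_n$ by $\mu$, and finally $\bar g$ by $g$. So each coordinate of $\widehat O-O$ has expected absolute value at most
\[
n^{-1/2}+\int e\,d\mu_n+d_n+\int e\,d\mu .
\]
This bound does not depend on $y$ or $\gamma$. By (\ref{pop}) and the strong law, $\limsup R_n(\Gamma)\le\eps+C_f\,\eps'$ almost surely. Let $\eps'\to0$ and then $\eps\to0$ along sequences.
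\done

\pf{THEOREM \ref{T3} AND COROLLARY \ref{C1}}
Draw $g$ from $W$ independently of $(X_i,Y_i)_{i\ge1}$. By Theorem \ref{T2}, all the $n_l$ are almost surely finite. They, and the rules selected, depend only on the covariates. Conditioning on all covariates and labels gives
\[
E\,\Big|\widehat p_{(l)}-\frac1{n_l}\sum_{i\le n_l}Y_i\Big|\le2^{-l}\qquad\mbox{whenever }\gamma\in\Gamma_l .
\]
These bounds are summable, so $\widehat p_n\to EY$ almost surely. By Fubini's theorem, this holds for $W$-almost every fixed $g$. Fix such a $g$.

Classify the observations by their cell in $\mathcal P_n$ and by the three possible outcomes. Let $e_n$ be the $\ell^1$ distance between the resulting relative frequencies and their probabilities. There are at most $3\sqrt n$ categories, so $Ee_n\le\sqrt3\,n^{-1/4}$. The bounded differences inequality then gives $e_n\to0$ almost surely. We have $\int|\widehat a_n-E_\mu[a|\mathcal P_n]|\,d\mu\le2e_n$, and likewise for $b$. By martingale convergence, $(\widehat a_n,\widehat b_n)\to(a,b)$ in $L^1(\mu)$ almost surely.

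Put $\widehat\eta_{\gamma'}=F_{\gamma'}(\widehat a_n,\widehat b_n)$. Since $a+b>0$, we get $\widehat\eta_{\gamma'}\to F_{\gamma'}(a,b)$ in $L^1(\mu)$ for every fixed $\gamma'$. The integrals of $\widehat\eta_{\gamma'}$ under $\mu_n$ and $\mu$ differ by at most $e_n$, uniformly in $\gamma'$. So (\ref{cal}) tends to zero at $\gamma'=\gamma$, and hence also at $\widehat\gamma_n$. It follows that $\int\widehat\eta_{\widehat\gamma_n}d\mu\to EY$. By monotonicity in $\gamma'$,
\[
\int|\widehat\eta_{\widehat\gamma_n}-\widehat\eta_\gamma|\,d\mu=\Big|\int\widehat\eta_{\widehat\gamma_n}d\mu-\int\widehat\eta_\gamma\,d\mu\Big|\to0 .
\]
Now (\ref{plug}) gives $L_n\to L^*$. If $L^*>0$, then $\mu\{ab>0\}>0$, so $\gamma'\mapsto\int F_{\gamma'}(a,b)\,d\mu$ is strictly increasing. Comparison with $\gamma\pm\eps$ gives $\widehat\gamma_n\to\gamma$.

For the corollary, take $\Gamma_l=[-l,l]$. Under the joint law of parameter and data, $\gamma=\lim\widehat\gamma_n$ is almost surely a function of the data sequence. The martingale convergence theorem completes the proof.
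\done

\pf{THEOREM \ref{T4}}
It suffices to show that every sequence of sample sizes tending to infinity, with parameters satisfying (B2), has a subsequence along which $|\widetilde\gamma_n-\gamma|+L_n-L^*=O_P(h^s)$. We use the same field $G$ for all $n$. It has a continuous version on $\mathcal S$, because $\mathcal S$ has polynomial covering numbers. By the Arzel\`a--Ascoli theorem, we may assume that $r$ and $g_0$ converge uniformly and that $\gamma$ and $\varsigma$ converge. By (B1), $N\asymp h^{-d}$, and each Voronoi cell of the $x_i$ has measure of order $1/N$.

\stp{(i) Linearization.}
The event $\{\sup_{\mathcal S}|G|\le K'\}$ has probability close to one for large $K'$. On this event $(a,b)$ stays in a fixed compact subset of the open simplex. With probability tending to one, each half-sample puts at least a constant multiple of $nh^d=h^{-2s}$ points in every ball. By Hoeffding's inequality, all the proportions then also stay in a fixed compact subset of the open simplex, with probability tending to one. Constants below may depend on $K'$.

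Let $\alpha_i$, $\beta_i$ and $G_i$ be $h^{-s}$ times the differences of the $\mu$-averages of $r$, $g_0$ and $G$ over the two balls of pair $i$. Then $|\alpha_i|\le C$ and $|\beta_i|\le Ch^s$. Taylor expansion about $(r,g)(x_i)$ gives
\[
D_i^{(l)}(\gamma')=M(x_i,\gamma')\,v_i^{(l)}+e_i^{(l)}(\gamma'),\qquad v_i^{(l)}=(\alpha_i,\ \beta_i+\varsigma G_i)+\zeta_i^{(l)} .
\]
Here $M(x,\gamma')$ is $M$ evaluated at $(r,g)(x)$, and $\zeta_i^{(l)}$ is the part that is linear in the sampling errors of the proportions. Given $G$ and the ball to which each observation belongs, the $\zeta_i^{(l)}$ are independent and centered, with bounded fourth moments.

The remainder is at most $Ch^{-s}$ times the sum, over the two balls, of the squared sampling error and the average of $|(r,g)-(r,g)(x_i)|^2$. These quantities have second moments $O(h^{4s})$. Hence $N^{-1}\sum_i\sup_{\gamma'}|e_i^{(l)}|^2=O_P(h^{2s})$. By the Cauchy--Schwarz inequality, uniformly in $\gamma'\in[-K,K]$,
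\begin{equation}\label{Tlin}
T(\gamma')=\sum_{j,k=1}^2M_{1j}M_{2k}\,\nu_{jk}+O_P(h^s),\qquad\nu_{jk}=\frac1N\sum_iv_{i,j}^{(1)}v_{i,k}^{(2)}\,\delta_{x_i}.
\end{equation}

\stp{(ii) The measures $\nu_{jk}$.}
The choice of the radius gives $c_1^{2s}/4\le EG_i^2\le C$. The Hessian of $\|x\|^{2s}$ has norm $O(\|x\|^{2s-2})$. Since $2-2s\ge2s$, it follows that
\[
|{\rm Cov}(G_i,G_{i'})|\le C\min\{1,\ h/\|x_i-x_{i'}\|\}^{2s}.
\]
At most $C2^{md}$ sites lie within distance $2^mh$ of a given site. As $d>2s$, summing over dyadic shells gives $N^{-2}\sum_{i,i'}|{\rm Cov}(G_i,G_{i'})|\le Ch^{2s}$. So averages of $G_i$, or of $G_i^2-EG_i^2$, with bounded nonrandom weights have standard deviation $O(h^s)$. The terms that contain some $\zeta_i^{(l)}$ are conditionally centered and independent across $i$. They contribute $O(N^{-1/2})=O(h^s)$ in mean. These bounds are uniform over the test functions $\psi_j$, and therefore
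\[
\|\nu_{12}\|+\|\nu_{21}\|+\Big\|\nu_{11}-\frac1N\sum_i\alpha_i^2\delta_{x_i}\Big\|+\Big\|\nu_{22}-\frac{\varsigma^2}N\sum_iEG_i^2\,\delta_{x_i}\Big\|=O_P(h^s).
\]
Since $M$ is the identity at $\gamma'=\gamma$, we obtain $\|T(\widetilde\gamma_n)\|\le\|T(\gamma)\|=O_P(h^s)$.

Along a further subsequence, the two nonrandom measures above converge weakly. Comparison with the Voronoi cells shows that their limits are $f_1\mu$ and $f_2\mu$, with $f_1,f_2$ bounded and $f_2$ bounded away from zero.

\stp{(iii) No false minimizer.}
By (\ref{Tlin}),
\[
T(\gamma')-T(\gamma)=(\gamma'-\gamma)\,S_n(\gamma')+O_P(h^s),\qquad S_n(\gamma')=\sum_{j,k}A_{jk}\,\nu_{jk},
\]
where $A_{jk}$ is the divided difference of $M_{1j}M_{2k}$ between $\gamma$ and $\gamma'$. As functions of $(x,\gamma')$, the $A_{jk}$ are continuous and converge uniformly. The $\nu_{jk}$ have total variation $O_P(1)$. Hence $S_n(\gamma')$ converges in probability, uniformly in $\gamma'$, to
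\[
S(\gamma')=(A_{11}f_1+A_{22}f_2)\,\mu=A_{11}\,(f_1-Jf_2)\,\mu ,
\]
computed at the limiting parameters. By Lemma \ref{L1}(ii), $A_{11}$ never vanishes, even at $\gamma'=\gamma$.

If $S(\gamma')=0$ for some $\gamma'$, then $J(\rho(x),u(x);\theta,\theta')=f_1(x)/f_2(x)$ almost everywhere. Draw two independent points from $\mu$. Let $\mathbb K$ be the field generated by $\theta$ and the values of $\rho$ and $f_1/f_2$ at these points. By Lemma \ref{L1}(iii), $J$ is not constant in $u$, so both values of $u$ would be algebraic over $\mathbb K(\theta')$. They would then be algebraically dependent over $\mathbb K$. This has probability zero, because they have a joint density given the points.

By continuity, $\min_{\gamma'}\|S(\gamma')\|>0$ almost surely. Consequently $\widetilde\gamma_n-\gamma=O_P(h^s)$. Finally, $|\partial F_\gamma/\partial\gamma|\le1/4$. Together with step (i) and the H\"older condition on $r$, this shows that the plug-in estimator of $\eta$ has $L^1(\mu)$ error $O_P(h^s)$. The theorem follows from (\ref{plug}).
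\done

\pf{PROPOSITION \ref{P1}}
For Gaussian $W$, let $s_m$ be the conditional standard deviation of $g(\xi_0)$ in the definition of $Q_m$. In (a), the points are almost surely distinct, so $s_m>0$ and $Q_m(0)=0$. For (b) and (c) we use $Q_m(\eps)\le E[1\wedge(\eps/s_m)]$.

(b) With probability tending to one, all distances among $\xi_0,\dots,\xi_m$ exceed $h_m=\exp(-m^{3/4})$. For $v\ge v_m=h_m^{-2}\log(2m)$, the matrix with entries $e^{-v\|\xi_i-\xi_j\|^2}$ then has off-diagonal row sums at most $1/2$. Its smallest eigenvalue is thus at least $1/2$. For all other $v$ it is positive semidefinite. So $s_m^2\ge\nu[v_m,\infty)/2\ge\exp(-Cm^{3/4})$, and (A1) holds with $\alpha=4/5$.

(c) Put $k=\lceil\sqrt m\rceil$. Since $(k+1)^2>m$, there is a nonzero polynomial $p$ in the two coordinates, of degree at most $k$ in each, that vanishes at $\xi_1,\dots,\xi_m$. Scale it to have unit $L^2$ norm under the standard normal law on $\R^2$. Its Hermite expansion shows that its coefficients are at most $e^{O(k\log k)}$. The function $e^{-\|x\|^2/2}x_1^ix_2^j$ has squared reproducing kernel norm $i!\,j!$. So $e^{-\|x\|^2/2}p(x)$ has norm at most $e^{O(k\log k)}$, and
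\[
s_m\ge e^{-O(k\log k)}\,e^{-\|\xi_0\|^2/2}\,|p(\xi_0)| .
\]
Carbery and Wright (2001; Theorem 8) show that, for a polynomial of degree at most $q$ with unit Gaussian $L^2$ norm, the set $\{|p|\le\eps\}$ has standard normal measure at most $Cq\,\eps^{1/q}$. Take $q=2k$ and $\eps=\exp(-m^{2/3})$. By absolute continuity, $P\{|p(\xi_0)|\le\eps\}\to0$. So (A1) holds with $\alpha=3/4$.

(d) Condition also on the added function or on the mixing variable. This can only increase $Q_m$. For mixtures, finish by dominated convergence.
\done

\pf{PROPOSITION \ref{P2}}
We use an independence property of the Matsumoto--Yor kind; see Koudou and Vallois (2012) for such properties. Take $\gamma=\gamma_1$ and $\gamma'=0$. Let the pairs $(r(x),t(x))$, $x\in\mathbb N$, be iid with density proportional to
\[
a\,b\,u=\frac{\rho}{(1+\rho)^2}\cdot\frac{u}{(1+u)(1+\theta u)} .
\]
This is an integrable product of a function of $r$ and a function of $t$. Since $\gamma'=0$, we have $(r',t')=(z,w)$. The Jacobian determinant is 1, and
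\[
a=\expit(z)\expit(-w),\qquad b=\expit(-z)\expit(-w),\qquad u=e^{w-f_\gamma(z)} .
\]
So the density of $(r'(x),t'(x))$ is also a product.

Let $W$ be the average of the laws of the functions $t$ and $t'$. By Fubini's theorem, a classifier with the stated property would almost surely be consistent for both triples. The two triples give the same law of the data. But $r(1)$ and $r'(1)=r(1)-f_\gamma(t(1))$ have opposite signs with positive probability. The two Bayes classifiers then disagree at the point 1, which has positive mass. This is a contradiction.
\done

\vspace{8mm}\noindent
{\bf \Large References}

\rf Blackwell D, Dubins L (1962) Merging of opinions with increasing information. Ann. Math. Statist. 33:882--886.

\rf Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8:233--248.

\rf Datta A, Stein ML (2025) Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

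\rf Devroye L, Gy\"orfi L, Lugosi G (1996) A Probabilistic Theory of Pattern Recognition. Springer, New York.

\rf Eggen B, van der Pas SL, van der Vaart AW (2023) Bayesian sensitivity analysis for a missing data model. arXiv:2305.06816.

\rf Ferraty F, Laksaci A, Tadj A, Vieu P (2010) Rate of uniform consistency for nonparametric estimates with functional variables. J. Statist. Plann. Inference 140:335--352.

\rf Janzing D, Sch\"olkopf B (2010) Causal inference using the algorithmic Markov condition. IEEE Trans. Inform. Theory 56:5168--5194.

\rf Kagan AM, Linnik YV, Rao CR (1973) Characterization Problems in Mathematical Statistics. Wiley, New York.

\rf Kim JK, Yu CL (2011) A semiparametric estimation of mean functionals with nonignorable missing data. J. Am. Statist. Assoc. 106:157--165.

\rf Koudou AE, Vallois P (2012) Independence properties of the Matsumoto--Yor type. Bernoulli 18:119--136.

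\rf Linero AR (2021) In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

\rf Miao W, Ding P, Geng Z (2016) Identifiability of normal and normal mixture models with nonignorable missing data. J. Am. Statist. Assoc. 111:1673--1683.

\rf Mojirsheibani M (2025) Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.

\rf Molenberghs G, Beunckens C, Sotto C, Kenward MG (2008) Every missingness not at random model has a missingness at random counterpart with equal fit. J. R. Stat. Soc. Ser. B 70:371--388.

\rf Rubin DB (1976) Inference and missing data. Biometrika 63:581--592.

\rf Scharfstein DO, Daniels MJ, Robins JM (2003) Incorporating prior beliefs about selection bias into the analysis of randomized trials with missing outcomes. Biostatistics 4:495--512.

\rf Scharfstein DO, Rotnitzky A, Robins JM (1999) Adjusting for nonignorable drop-out using semiparametric nonresponse models. J. Am. Statist. Assoc. 94:1096--1120.

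\rf Schell A, Oberhauser H (2023) Nonlinear independent component analysis for discrete-time and continuous-time signals. Ann. Statist. 51:487--518.

\rf Shao J, Wang L (2016) Semiparametric inverse propensity weighting for nonignorable missing data. Biometrika 103:175--187.

\rf Sion M (1958) On general minimax theorems. Pacific J. Math. 8:171--176.

\rf Tao T (2016) The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. Forum Math. Pi 4:e8.

\rf Tchetgen Tchetgen EJ, Wirth KE (2017) A general instrumental variable framework for regression analysis with outcome missing not at random. Biometrics 73:1123--1131.

\rf Yang Y (1999) Minimax nonparametric classification, Part I: Rates of convergence. IEEE Trans. Inform. Theory 45:2271--2284.

\end{document}
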